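# Worst-Case Limits of Neural-Guided Pruning: Near-Tight Lower Bounds for Mixed Bundle Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Wu, Li and Wang (2025) price bundles in two steps: a graph neural network (GNN) selects a few candidate bundles, and a mixed-integer linear program (MILP) prices them. We ask what share of the optimal profit such a method can guarantee with $m$ customer segments, additive valuations, product costs and no serving costs. A rule that uses no learning guarantees $1/m$. We show that this is nearly the best possible, even when the pricing step is solved exactly.

First, a finite-precision message-passing network of capacity $K$ (depth times width times precision), followed by cutoff pruning, guarantees only $O(\log(mK)/m)$ once the number of products exceeds a polynomial in $m$ and $K$. This bound is unconditional and also holds for square-root valuations. Second, under the circuit version of $\mathrm{FPT}\ne\mathrm{W}[1]$, every polynomial-size pruner guarantees only $\mathrm{polylog}(m)/m$. Finally, mixed bundling with additive valuations is $\Sigma_2^p$-complete, and it is $\Sigma_2^p$-hard to approximate within some constant factor even at zero cost. Unless the polynomial hierarchy collapses, polynomially many calls to an MILP solver therefore cannot give arbitrarily accurate solutions.

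## 1. Introduction

A firm that practices mixed bundling posts prices for combinations of products and lets each customer choose. In the model of Hanson and Martin (1990), a catalog of $n$ products gives $2^n$ prices. With $m$ customer segments, however, at most $m$ bundles are bought. A firm that knew these bundles in advance could discard the rest.

Ding et al. (2025) propose to predict them. Their GNN scores each segment–product pair, a cutoff rule turns the scores into candidate bundles, and an MILP prices the candidates. On small random instances they report more than 98% of the optimal profit. Their Theorem 2 shows that some GNN reproduces the optimal assignment on any finite set of *unfoldable* instances, meaning instances whose nodes are all distinguished by color refinement. That theorem does not bound the size of the network. This leaves three questions.

1. ***Capacity:*** *What share of the optimal profit can a network of a given size guarantee?*
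2. ***Search space:*** *Can another architecture, or a much larger candidate family, guarantee more?*
3. ***Optimization in the loop:*** *Does the difficulty disappear if the method may call the solver repeatedly?*

Our reference point is the rule that keeps, for each segment, the products it values at or above cost. With additive valuations and no serving costs, this rule guarantees a $1/m$ share (Proposition 1).

For the first question, we show that on large catalogs a network of capacity $K$ improves this guarantee by at most a factor $O(\log(mK))$ (Theorem 1). If the capacity does not grow with the catalog, a constant share requires capacity exponential in $m$.

For the second question, we let an arbitrary polynomial-size circuit list the candidates. Under a standard hardness assumption for the clique problem, the improvement over $1/m$ is at most polylogarithmic (Theorem 2). Ordinary hardness of approximation does not imply this, because the pricing step has unlimited computing power. We must show that a useful bundle is hard even to place on a list.

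For the third question, we show that the Hanson–Martin problem is complete for the second level of the polynomial hierarchy, with a constant gap (Theorem 3).

All three bounds hold for every choice of network weights, and hence for every training method, including iterative self-improvement. The instances in the first two are unfoldable, so the representation theorem applies to them.

## 2. Literature Review

Three lines of research bear on these results.

**Complexity of bundle pricing.** Chen et al. (2018) prove #P-hardness of bundle pricing for product distributions. Chawla et al. (2019) show that at zero cost item pricing is within $O(\log n)$ of the best subadditive pricing, and that no mechanism with a short description does asymptotically better. Both lower bounds use superpolynomially many customer types, whereas our segments are listed explicitly.

Briest and Krysta (2011) and Chalermsook et al. (2013) prove strong hardness results for unit-demand pricing. These do not restrict pruning, since the $n$ singletons already contain every useful bundle. We borrow their use of geometric weights to turn profit into the size of a triangular pattern. Costly products serve to separate customer types in an example of Chawla et al. (2022, Theorem 3.2), and they play the same role here.

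**Limits of learning and pruning.** Loukas (2020) bounds the depth–width product of GNNs using lower bounds from distributed computing. Theorem 1 follows this approach and uses the counting argument of Alon et al. (1999) for multiparty set disjointness. The closest lower bound for pruning that we know is due to Kuhnle (2026). It is a tight $1-1/e$ barrier for shrinking the ground set of a monotone submodular function given by a value oracle. Our inputs are explicit, and our losses are nearly linear in $m$.

**Bilevel pricing.** Grüne et al. (2026) and Sugishita and Carvalho (2026) prove $\Sigma_2^p$-completeness for pricing problems whose input specifies a hard feasible region for the follower. Additive mixed bundling has no such region and no competitor with fixed prices. Our reduction must induce the seller to create the customer's hard problem. It starts from a gap theorem of Haviv et al. (2007).

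## 3. Problem Definition

We use the model of Ding et al. (2025). Segment $k\in[m]$ has weight $\alpha_k>0$ and values a bundle $S\subseteq[n]$ at $R_k(S)=f(\sum_{j\in S}u_{kj})$. Here $u_{kj}\ge0$, and $f$ is increasing and concave with $f(0)=0$. Valuations are *additive* if $f(x)=x$. The main experiments of Ding et al. use $f(x)=\sqrt x$.

Selling a nonempty $S$ to segment $k$ costs $c_k(S)=c(S)+c_k^s$, where $c(S)=\sum_{j\in S}c_j$ is the product cost and $c_k^s$ is the serving cost. All costs are nonnegative, and $c_k(\emptyset)=0$. We call $w_k(S)=R_k(S)-c_k(S)$ the *net surplus*. We leave the weights unnormalized, which changes no profit ratio.

### 3.1 Mixed Bundling Formulation

Let $\mathfrak F=2^{[n]}$. A *candidate family* is a set $\mathfrak B\subseteq\mathfrak F$ containing $\emptyset$. A solution over $\mathfrak B$ consists of prices $p:\mathfrak B\to\mathbb R_{\ge0}$ with $p(\emptyset)=0$ and bundles $B_1,\dots,B_m\in\mathfrak B$ such that

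$$R_k(B_k)-p(B_k)\ge R_k(S)-p(S)\qquad(k\in[m],\ S\in\mathfrak B),\tag{1}$$

$$p(S)\le\sum_{C\in\mathcal C}p(C)\qquad\Big(S\in\mathfrak B,\ \mathcal C\subseteq\mathfrak B,\ S\subseteq\bigcup\mathcal C\Big).\tag{2}$$

The largest value of $\sum_k\alpha_k(p(B_k)-c_k(B_k))$ is denoted by $\Xi(\mathfrak B)$. The MILP of Ding et al. also bounds prices by $R_{\max}=\max_kR_k([n])$. This is immaterial, because truncation at $R_{\max}$ preserves (1), (2) and the profit.

If $\mathfrak B$ contains the bundles bought in an optimal solution over $\mathfrak F$, then $\Xi(\mathfrak B)\ge\Xi(\mathfrak F)$. Perfect prediction therefore loses nothing.

### 3.2 Menus

A *menu* is a list of bundles $S_i$ with prices $\pi_i\ge0$, which customers may combine. Segment $k$ chooses an index set $I_k$ maximizing $R_k(\bigcup_{i\in I}S_i)-\pi(I)$, where $\pi(I)=\sum_{i\in I}\pi_i$. Ties favor the seller, as in (1). The menu's profit is $\sum_k\alpha_k\big(\pi(I_k)-c_k(\bigcup_{i\in I_k}S_i)\big)$.

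**Lemma 1.** *The profit of every menu is at most $\Xi(\mathfrak F)$.*

All proofs are in the appendix.

## 4. Pruning Strategies

### 4.1 Message-Passing Predictors

Call $x_j=(j,c_j,u_{1j},\dots,u_{mj})$ the *column* of product $j$.

**Definition 1.** A *message-passing predictor* of depth $\omega$, width $d$ and precision $b$ starts from the segment data $\Gamma_0=(\alpha_k,c_k^s)_{k\in[m]}$. In layer $h$, product $j$ sends segment $k$ a vector $\psi_h(k,x_j,\Gamma_{h-1})$ of $d$ fixed-point numbers with $b$ bits each. The state $\Gamma_h$ consists of $\Gamma_{h-1}$ and the $m$ sums $\sum_j\psi_h(k,x_j,\Gamma_{h-1})$. The output scores are $\mathbf P_{kj}=\rho(k,x_j,\Gamma_\omega)$. The maps $\psi_h$ and $\rho$ are arbitrary. The *capacity* is $\omega db$.

This includes the architecture in Section 4.3 of Ding et al., when the terms aggregated at segment nodes are stored in fixed point. By induction, its segment embeddings are functions of $\Gamma_h$, and the embeddings of product $j$ and its edges are functions of $(x_j,\Gamma_h)$. Softmax aggregation is a quotient of two sums, so it only doubles the width. Definition 1 excludes the unrestricted global readout of their theoretical class.

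### 4.2 Pruning Policies

Each segment ranks the products by decreasing score, with ties broken by index. A *prefix family* is a candidate family in which every bundle is an initial part of some segment's ranking. The fixed and progressive cutoff policies of Ding et al. (FCP and PCP) return prefix families for every cutoff.

A *polynomial-size pruner* is any family of Boolean circuits, of size polynomial in the encoding length of the instance, that outputs a list of bundles. This covers trained networks of polynomial size and precision, followed by any polynomial-time processing.

### 4.3 A Policy Without Learning

Let $B_k^0=\{j:u_{kj}\ge c_j\}$. FCP retains these bundles when $\mathbf P_{kj}$ is the sigmoid of $u_{kj}-c_j$, which requires no messages.

**Proposition 1.** *Suppose that valuations are additive, serving costs are zero and $\Xi(\mathfrak F)>0$. Let $H$ be the ratio of the largest to the smallest positive value of $w_k(B_k^0)$. Every candidate family containing $B_1^0,\dots,B_m^0$ satisfies*
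$$\Xi(\mathfrak B)\ge\frac{\Xi(\mathfrak F)}{\min\{m,\ 1+\ln H\}}.$$

A loss close to $m$ thus requires margins on very different scales. Our additive constructions for Theorems 1 and 2 have $\ln H=O(m\log m)$.

## 5. Lower Bounds

### 5.1 Ladder Instances

Call product 1 the *core* and the others *accessories*. Fix $r\ge1$ and, for each segment $k$, a set $T_k$ of accessories that it *tolerates*. Set all serving costs to zero and put
$$V_k=((r+1)m)^k,\qquad\alpha_k=1/V_k,\qquad M=4(r+1)V_m,\qquad c_j=M+j/n.$$
The weights are distinct and so are the costs. The instance is therefore unfoldable.

In the *additive version*, write $\widehat X=X\cup\{1\}$ for a set $X$ of accessories, and let
$$u_{kj}=c_j+\begin{cases}(r+1)V_k,&j=1,\\-V_k,&j\in T_k,\\-(r+1)V_k,&\text{otherwise.}\end{cases}$$
The *square-root version* is defined for $r=1$. It has $f(x)=\sqrt x$ and $\widehat X=X$, with $u_{kj}=(c_j+V_k)^2$ for $j\in T_k$ and $u_{kj}=0$ otherwise.

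To earn from many segments, the seller must give each one an accessory set that the richer paying segments reject.

**Definition 2.** A *ladder* of length $t$ consists of segments $k_1<\dots<k_t$ and accessory sets $X_1,\dots,X_t$ of size at most $r$ such that
$$X_a\subseteq T_{k_a}\ \text{ for all }a,\qquad X_a\not\subseteq T_{k_{a'}}\ \text{ for all }a<a'.$$
A family *supports* the ladder if it contains every $\widehat X_a$.

The sets of a ladder are necessarily distinct.

**Lemma 2.** *In both versions:*

*(i) If $\mathfrak B$ supports no ladder longer than $t$, then $\Xi(\mathfrak B)\le1+\binom{r+2}{2}t$.*

*(ii) If some ladder of length $t$ has all its sets of size $r$, then $\Xi(\mathfrak F)\ge t$.*

Part (i) does not use (2). The next two theorems therefore remain true if the pricing step drops subadditivity.

### 5.2 Networks of Bounded Capacity

**Theorem 1.** *Let $m\ge2$ and $K\ge1$ be integers, let $n\ge n_0:=m^7(K+1)^2+1$, and let $f(x)=x$ or $f(x)=\sqrt x$. For every message-passing predictor of capacity at most $K$, there is an unfoldable instance with $m$ segments, $n$ products, no serving costs and $\Xi(\mathfrak F)>0$ on which every prefix family satisfies*
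$$\Xi(\mathfrak B)\le\frac{18\log_2n_0}{m}\,\Xi(\mathfrak F).$$

Thus FCP or PCP can guarantee a share $\delta$ on all instances of size $(m,n)$ only if
$$m^7(K+1)^2+1\ge\min\{n,\ 2^{\delta m/18}\}.$$

### 5.3 Arbitrary Pruners

**Assumption 1.** There is no constant $\gamma$ such that, for every fixed $q$, circuits of size $O_q(N^\gamma)$ decide whether an $N$-vertex graph has a $q$-clique.

This is the circuit version of $\mathrm{FPT}\neq\mathrm W[1]$. It follows from the nonuniform Exponential Time Hypothesis by the reduction of Chen et al. (2006).

**Theorem 2.** *Under Assumption 1, for every polynomial-size pruner there is a constant $C$ with the following property. For infinitely many $m$, there is an unfoldable additive instance with $m$ segments, at most $Cm^3$ products, no serving costs and $\Xi(\mathfrak F)>0$ on which every candidate family drawn from the pruner's list satisfies*
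$$\Xi(\mathfrak B)\le\frac{C(\log_2m)^C}{m}\,\Xi(\mathfrak F).$$

In the proof, every long ladder contains a single bundle from which a clique can be read off. Solving the restricted MILP cannot make up for the absence of such a bundle.

### 5.4 Optimization in the Loop

**Theorem 3.** *Consider additive valuations with rational data and a rational threshold $\tau$.*

*(i) Deciding whether $\Xi(\mathfrak F)\ge\tau$ is $\Sigma_2^p$-complete.*

*(ii) For some constant $\varepsilon_0>0$, it is $\Sigma_2^p$-hard to distinguish $\Xi(\mathfrak F)\ge(1+\varepsilon_0)\tau$ from $\Xi(\mathfrak F)\le\tau$, where $\tau>0$, even when all costs are zero.*

*(iii) If one segment may have a serving cost, deciding whether $\Xi(\mathfrak F)>0$ is $\Sigma_2^p$-hard.*

A *solver-assisted method* is a polynomial-size circuit family with gates that solve MILPs exactly.

**Corollary 1.** *Suppose that the polynomial hierarchy does not collapse. There is a constant $\varepsilon_1>0$ such that no solver-assisted method does any of the following on all additive zero-cost instances:*

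*(i) estimate $\Xi(\mathfrak F)$ within a factor $1+\varepsilon_1$;*

*(ii) output a menu with profit at least $\Xi(\mathfrak F)/(1+\varepsilon_1)$;*

*(iii) output the product assignment $(B_1,\dots,B_m)$ of an optimal solution.*

*With serving costs, no such method finds a profitable menu whenever one exists.*

Ding et al. (2025, Appendix A.3.1) note that the additive case can be written with $O(mn)$ variables. Corollary 1 shows that, barring a collapse, it nevertheless has no MILP formulation that can be constructed in polynomial time.

## 6. Conclusion

The optimal assignment can be represented by a GNN, but efficient prediction cannot in general retain much of its profit. For additive valuations without serving costs, the best guarantee of a polynomial-size pruner is $m^{-1+o(1)}$ under Assumption 1, and comparing each utility with its cost already attains it.

These results are worst-case and asymptotic. Theorems 1 and 2 use product costs that are large relative to margins, and they are not informative at the segment counts tested by Ding et al. They show that a theory of the observed performance must use further properties of the instances, such as their distribution or their range of margins. The exact logarithmic factors and the best value of $\varepsilon_0$ remain open.

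## References

Alon N, Matias Y, Szegedy M (1999) The space complexity of approximating the frequency moments. *J. Comput. System Sci.* 58(1).

Briest P, Krysta P (2011) Buying cheap is expensive: Approximability of combinatorial pricing problems. *SIAM J. Comput.* 40(6).

Chalermsook P, Laekhanukit B, Nanongkai D (2013) Independent set, induced matching, and pricing: Connections and tight (subexponential time) approximation hardnesses. *FOCS*. arXiv:1308.2617.

Chawla S, Rezvan R, Teng Y, Tzamos C (2022) Buy-many mechanisms for many unit-demand buyers. arXiv:2204.01962.

Chawla S, Teng Y, Tzamos C (2019) Buy-many mechanisms are not much better than item pricing. *EC*. arXiv:1902.10315.

Chen J, Huang X, Kanj IA, Xia G (2006) Strong computational lower bounds via parameterized complexity. *J. Comput. System Sci.* 72(8).

Chen X, Matikas G, Paparas D, Yannakakis M (2018) On the complexity of simple and optimal deterministic mechanisms for an additive buyer. *SODA*. arXiv:1702.07032.

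Ding L, Wu C, Li G, Wang Z (2025) Self-improving neural-guided pruning: A graph neural network framework for scalable mixed bundle pricing. arXiv:2509.22557.

Downey RG, Fellows MR, Vardy A, Whittle G (1999) The parametrized complexity of some fundamental problems in coding theory. *SIAM J. Comput.* 29(2).

Erdős P, Rado R (1960) Intersection theorems for systems of sets. *J. London Math. Soc.* 35.

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer.

Grüne C, Henke D, Rotenberg E, Wulf L (2026) The complexity of Stackelberg pricing games. *ESA*.

Hanson W, Martin RK (1990) Optimal bundle pricing. *Management Sci.* 36(2).

Haviv I, Regev O, Ta-Shma A (2007) On the hardness of satisfiability with bounded occurrences in the polynomial-time hierarchy. *Theory Comput.* 3:45–60.

Karp RM, Lipton RJ (1980) Some connections between nonuniform and uniform complexity classes. *STOC*.

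Kuhnle A (2026) Submodular ground-set pruning: Monotone tightness and a non-monotone separation. arXiv:2605.04428.

Loukas A (2020) What graph neural networks cannot learn: Depth vs width. *ICLR*. arXiv:1907.03199.

Sugishita N, Carvalho M (2026) On the computational complexity of bilevel integer linear programming. arXiv:2607.15369.

# Appendix

## A. Preliminaries

**Proof of Lemma 1.** Let $p(S)$ be the smaller of $R_{\max}$ and the cheapest price of covering $S$ by menu entries. These prices satisfy (2).

Let $\sigma_k\ge0$ be the best surplus of segment $k$ on the menu. Since $R_k$ is monotone and at most $R_{\max}$, we have $R_k(S)-p(S)\le\sigma_k$ for every $S$. The bundle $B_k=\bigcup_{i\in I_k}S_i$ has $p(B_k)\le\pi(I_k)$, so its surplus is at least $\sigma_k$. Hence (1) holds and $p(B_k)=\pi(I_k)$. ∎

**Proof of Proposition 1.** Put $G_k=w_k(B_k^0)=\max_Sw_k(S)$ and $A(\phi)=\sum_{k:G_k\ge\phi}\alpha_k$. For $\phi>0$, price every nonempty candidate $S$ at $c(S)+\phi$. This satisfies (2). Assigning $B_k^0$ when $G_k\ge\phi$, and $\emptyset$ otherwise, satisfies (1). Thus $\Xi(\mathfrak B)\ge\phi A(\phi)$.

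No segment pays more than its valuation, so
$$\Xi(\mathfrak F)\le\sum_k\alpha_kG_k=\int_0^\infty A(\phi)\,d\phi.$$
Each term of the sum is at most $\Xi(\mathfrak B)$. The integral up to the smallest positive $G_k$ is at most $\Xi(\mathfrak B)$, and the remainder is at most $\Xi(\mathfrak B)\ln H$. ∎

**Proof of Lemma 2.** Both versions have the following two properties.

(P1) The bundles with $w_k(S)>0$ are exactly the nonempty bundles $\widehat X$ with $X\subseteq T_k$ and $|X|\le r$. For these, $w_k(\widehat X)=(r+1-|X|)V_k$.

(P2) Every segment values a union of two or more distinct bundles $\widehat X$ with $|X|=r$ below the sum of their costs.

In the additive version, (P1) follows from the definition of $u_{kj}$. For (P2), the sum of the costs counts the core at least twice, and the core costs more than any net surplus. In the square-root version, $M=8V_m$, so a bundle of size $s\ge2$ is worth at most $\sqrt s(M+1+V_m)<sM$. A tolerated singleton has net surplus $V_k$, and any other singleton is worthless. Both properties follow.

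(i) Take a solution over $\mathfrak B$ and put $\mu_k=p(B_k)-c(B_k)$. By (1), $\mu_k\le w_k(B_k)$. Call $k$ *paying* if $\mu_k>V_k/m$. The other segments contribute at most 1 in total. By (P1), a paying segment buys some $\widehat X_k$ with $X_k\subseteq T_k$ and $|X_k|\le r$, and contributes at most $r+1-|X_k|$.

Let $k<k'$ be paying with $|X_k|=|X_{k'}|$. If $X_k\subseteq T_{k'}$, then $w_{k'}(B_k)=w_{k'}(B_{k'})$. Constraint (1) then gives
$$\mu_{k'}\le\mu_k\le(r+1)V_k\le V_{k'}/m,$$
a contradiction. So for each $h$, the paying segments with $|X_k|=h$ form a ladder supported by $\mathfrak B$. The profit is at most $1+t\sum_{h=0}^r(r+1-h)$.

(ii) Offer each $\widehat X_a$ at price $c(\widehat X_a)+V_{k_a}$. By (P2), nobody buys two entries, so every segment yields nonnegative profit.

Segment $k_a$ has surplus zero on its own entry. Its net surplus is at most zero on an earlier entry and at most $V_{k_a}$ on a later one. In both cases this is less than the markup. It may therefore be assigned its own entry, which contributes $\alpha_{k_a}V_{k_a}=1$. Apply Lemma 1. ∎

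## B. Networks of Bounded Capacity

Put $N=m^6(K+1)^2$ and $s=\lceil\log_2(8mN)\rceil$, so that $n_0=mN+1$.

**Lemma 3.** *There is a matrix $\xi\in\{0,1\}^{m\times N}$ with at least $m/2$ ones in each column and no $s\times s$ all-ones submatrix.*

**Proof.** In a uniformly random $m\times2N$ matrix, the expected number of constant $s\times s$ submatrices is at most $2(2mN)^s2^{-s^2}<1$. Take a matrix with none. After complementing all entries if necessary, at least $N$ columns have at least $m/2$ ones. Keep $N$ of them. ∎

Take $r=1$. Name $mN$ of the accessories $(i,\ell)$, with *block* $i\in[m]$ and *label* $\ell\in[N]$. Any remaining accessories are tolerated by nobody.

An *input* is a tuple $A=(A_1,\dots,A_m)$ of subsets of $[N]$. Call $(i,\ell)$ *live* if $\ell\in A_i$, and define
$$T_k=\{(i,\ell)\text{ live}:\ i=k,\text{ or }i<k\text{ and }\xi_{k\ell}=0\}.$$
The columns of block $i$ depend only on $A_i$. All other columns, and $\Gamma_0$, are independent of the input.

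Fix the predictor. The *record* of an input lists, for every block $i$ and segment $k$:

- the sum of the messages from block $i$ to segment $k$ in each layer;
- the label of the accessory of block $i$ that $k$ ranks highest, and whether it is live.

Call the accessories in the second item *leaders*.

**Lemma 4.** *There is an input $A^\star$ whose sets have a common label and whose distinct live leaders have distinct labels.*

**Proof.** We first show that if $A^{(1)},\dots,A^{(m)}$ have the same record, then the pasted input $(A_1^{(1)},\dots,A_m^{(m)})$ has it too. Suppose inductively that all these inputs give the same $\Gamma_{h-1}$. In layer $h$, block $i$ sends the same messages on the pasted input as on $A^{(i)}$. Its sums therefore agree with the record, and all the inputs give the same $\Gamma_h$. After the last layer, the scores of block $i$ are those on $A^{(i)}$. Its leaders and their liveness therefore agree as well.

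Next we count records. A sum of $N$ numbers with $b$ bits takes at most $N2^b\le(2N)^b$ values. The number of records is thus at most
$$(2N)^{m^2(K+1)}<e^{N/m}.$$
This inequality is equivalent to $\ln(2N)<\sqrt N$, which holds because $N\ge256$.

Exactly $m^N$ inputs are partitions of $[N]$, with empty parts allowed. Some record is shared by more than $m^Ne^{-N/m}\ge(m-1)^N$ of them. If each label went to at most $m-1$ different blocks across these partitions, there would be at most $(m-1)^N$ of them. Hence there is a label $\ell^\star$ such that, for every $i$, one of these partitions $A^{(i)}$ has $\ell^\star\in A_i^{(i)}$.

Let $A^\star$ be the pasted input. All its sets contain $\ell^\star$. Its record is that of a partition, and in a partition distinct live accessories have distinct labels. ∎

**Proof of Theorem 1.** Use the instance defined by $A^\star$. The pairs $(k,\{(k,\ell^\star)\})$ with $\xi_{k\ell^\star}=1$ form a ladder. By Lemma 2(ii), $\Xi(\mathfrak F)\ge m/2$.

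Suppose that a prefix family supports a ladder of length $2s$. For $a\le s$, the set $X_a$ is nonempty, since later segments reject it. Thus $X_a=\{(i_a,\ell_a)\}$, where this accessory is live and $i_a\le k_a$. It is the only accessory in a prefix of some ranking, so it is a leader. The labels $\ell_1,\dots,\ell_s$ are therefore distinct.

For $a\le s<a'$, segment $k_{a'}>i_a$ rejects the live accessory $(i_a,\ell_a)$. Hence $\xi_{k_{a'}\ell_a}=1$ for all these pairs, contrary to Lemma 3.

Lemma 2(i) now gives $\Xi(\mathfrak B)\le1+3(2s-1)<6s$. Since $n_0\ge513$, we have $s\le\log_2n_0+4\le\frac32\log_2n_0$. The profit ratio is at most $12s/m\le18\log_2n_0/m$. ∎

## C. Arbitrary Pruners

Fix $q\ge2$, and put $r=1+q+\binom q2$ and $\lambda=r^2$. Let $G$ be a simple graph on $[N]$.

### C.1 Cliques as Inconsistent Equations

We use a parity encoding of the kind common in parameterized coding problems (see Downey et al. 1999). The variable set $Z$ consists of $y_g$ for $g\in[q]$, $y_{gh}$ for $g<h$, and $z_{ghv}$ for $g\ne h$ and $v\in[N]$. The equations, over $\mathbb F_2$, are as follows.

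- For each $g\in[q]$ and $v\in[N]$, the *vertex equation* is $y_g+\sum_{h\ne g}z_{ghv}=0$.
- For each $g<h$ and $(v,v')\in[N]^2$, the *edge equation* is $y_{gh}+z_{ghv}+z_{hgv'}=0$ if $vv'$ is an edge, and $0=0$ otherwise.
- The *closing equation* is $\sum_gy_g+\sum_{g<h}y_{gh}=1$.

Their index set $E$ does not depend on $G$ and has size at most $rN^2$. Each equation has at most $r$ variables.

**Lemma 5.** *If $G$ has a $q$-clique, some set of exactly $r$ equations is inconsistent. Otherwise, every set of at most $r$ equations is consistent.*

**Proof.** For a clique $v_1,\dots,v_q$, the corresponding vertex and edge equations and the closing equation sum to $0=1$.

Conversely, an inconsistent set has a subset summing to $0=1$, and this subset contains the closing equation. To cancel the $y$ variables, it needs a vertex equation for each $g$ and a nontrivial edge equation for each $g<h$. If it has at most $r$ members, it has exactly one of each. Let $v_g$ be the vertex used for $g$. Each $z_{ghv_g}$ must cancel, so the edge equation for $g<h$ uses $(v_g,v_h)$. These vertices form a clique. ∎

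### C.2 Long Ladders Reveal a Clique

Let $m=N$, and use the additive ladder instance with accessory set $[m]\times E$. Give each segment an assignment $\xi_k:[m]\times Z\to\mathbb F_2$, chosen below, and define
$$T_k=\{(i,e):\ i=k,\text{ or }i<k\text{ and }\xi_k(i,\cdot)\text{ satisfies equation }e\}.$$

If $G$ has a $q$-clique, let $E^\star$ be an inconsistent set of $r$ equations. No assignment satisfies all of $E^\star$, so the sets $X_k=\{k\}\times E^\star$ form a ladder of length $m$. Therefore
$$\Xi(\mathfrak F)\ge m\quad\text{if $G$ has a $q$-clique.}\tag{3}$$

Call a set $X$ of at most $r$ accessories *revealing* if $\{e:(i,e)\in X\}$ is inconsistent for some $i$.

**Lemma 6.** *The assignments $\xi_k$ can be chosen, depending only on $N$ and $q$, so that for every $G$, every ladder without a revealing set has length at most $t_N=O_q((\log N)^{\lambda+1})$.*

**Proof.** View a partial assignment of $[m]\times Z$ as a set of variable–value pairs. There are $L=2m|Z|$ such pairs. Put
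$$s=1+\lceil2^\lambda\ln(m(L+1)^\lambda)\rceil=O_q(\log N).$$
We require the following property.

(∗) For any $s$ distinct segments, and any $s$ partial assignments of size at most $\lambda$ on pairwise disjoint sets of variables, the assignment of one of the segments extends one of the partial assignments.

Choose the $\xi_k$ independently and uniformly. For a fixed choice of segments and partial assignments, the $s^2$ extension events are independent, and each has probability at least $2^{-\lambda}$. So (∗) fails with probability at most
$$m^s(L+1)^{\lambda s}\exp(-2^{-\lambda}s^2)<1.$$
Fix assignments satisfying (∗), and put $t_N=(\lambda+1)!\,((\lambda+2)s)^{\lambda+1}$.

Suppose that a ladder $(k_a,X_a)$ is longer than $t_N$ and has no revealing set. Define a partial assignment $Y_a$ on the variables $(i,z)$ such that $z$ occurs in an equation $e$ with $(i,e)\in X_a$. Here $i\le k_a$, because $X_a\subseteq T_{k_a}$. For $i<k_a$, use the values of $\xi_{k_a}$. For $i=k_a$, use a solution of the equations concerned, which exists because $X_a$ is not revealing.

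Then $|Y_a|\le\lambda$, and $Y_a$ satisfies all equations of $X_a$. A later segment whose assignment extended $Y_a$ would tolerate $X_a$. Hence
$$\xi_{k_{a'}}\text{ does not extend }Y_a\qquad(a<a').\tag{4}$$

The sunflower lemma (Erdős and Rado 1960) states that any family of more than $h!(p-1)^h$ distinct sets of size $h$ contains $p$ sets whose pairwise intersections are all equal. Pad each $Y_a$ to size $\lambda+1$ with its own dummy elements and apply the lemma. We obtain $(\lambda+2)s$ indices whose sets $Y_a$ have a common pairwise intersection $Y$. Call the last $s$ of these indices *late* and the rest *early*.

Let $a$ be early and $a'$ late. Since $Y\subseteq Y_a$, every variable $(i,z)$ of $Y$ has $i\le k_a<k_{a'}$. On such variables $Y_{a'}$ agrees with $\xi_{k_{a'}}$, and $Y\subseteq Y_{a'}$. Thus $\xi_{k_{a'}}$ extends $Y$. By (4), it does not extend $Y_a\setminus Y$.

The $(\lambda+1)s$ early sets $Y_a\setminus Y$ share no variable–value pair. Each therefore shares a variable with at most $\lambda$ others. A greedy choice gives $s$ of them on pairwise disjoint variables. These sets and the $s$ late segments violate (∗). ∎

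**Proof of Theorem 2.** Suppose that the conclusion fails for some pruner and every $C$. Given $q$, choose $C\ge r+1$ such that $C(\log_2N)^C\ge1+\binom{r+2}2t_N$ for all large $N$. The instance above has at most $rN^3+1\le Cm^3$ products.

Let $N$ be large, and suppose that $G$ has a $q$-clique. By (3), some family drawn from the pruner's list has $\Xi(\mathfrak B)>1+\binom{r+2}2t_N$. By Lemma 2(i), this family supports a ladder longer than $t_N$. By Lemma 6, the list contains a bundle whose accessory set is revealing. If $G$ has no $q$-clique, Lemma 5 shows that no revealing set exists.

A circuit can therefore decide $q$-clique by building the instance, running the pruner, and testing each listed bundle by Gaussian elimination. The assignments $\xi_k$ are hard-wired. The instance has $O_q(N^4)$ numbers, each with $O_q(N\log N)$ bits. The circuit thus has size $O_q(N^\gamma)$, where $\gamma$ depends on the pruner but not on $q$. This contradicts Assumption 1. ∎

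## D. Optimization in the Loop

Haviv et al. (2007) prove that there are constants $D\ge1$ and $\varepsilon>0$ for which it is $\Pi_2^p$-hard to distinguish the following cases. The input is a 3-CNF formula $\varphi(\mathbf x,\mathbf y)$ in which each variable occurs at most $D$ times.

- **(Yes)** For every $\mathbf x$, some $\mathbf y$ satisfies all clauses.
- **(No)** For some $\mathbf x$, every $\mathbf y$ violates at least an $\varepsilon$ fraction of the clauses.

We may take $\varepsilon$ rational. Let $\varphi$ have $\kappa$ clauses and $\nu\le3\kappa$ variables, of which $\nu_x$ are universal.

### D.1 Construction

Create a *basic* product for each variable and each clause. For each universal variable $x$, create three more products $g_x,g_{\bar x},d_x$. For a literal $\ell$, let $S_\ell$ consist of its variable, the clauses containing $\ell$, and also $g_\ell$ if $\ell$ is universal.

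Put $W=D+1$, $\eta=1/(D+2)$ and $W'=19W/\eta$. All costs are zero. Each segment spreads its total value evenly over its own set and values all other products at zero.

| Segment | Set | Total value | Weight |
|---|---|---|---|
| Anchor, for each basic product $j$ | $\{j\}$ | $1$ | $W'$ |
| Anchor, for each existential literal $\ell$ | $S_\ell$ | $1$ | $W'$ |
| Anchor, for each universal variable $x$ | $\{g_x,g_{\bar x},d_x\}$ | $3$ | $W'$ |
| Switch, for each universal literal $\ell$ | $S_\ell$ | $1$ | $W$ |
| Guard, for each universal variable $x$ | $\{g_x,g_{\bar x}\}$ | $4$ | $4W$ |
| Collector | all basic products | $\nu+\kappa$ | $1$ |

Every segment values each product of its set at $\eta$ or more. Let $U$ be the sum of the anchors' total values, and put
$$\tau=W'U+13W\nu_x+\nu,\qquad\Delta=\varepsilon\kappa/D.$$

**Lemma 7.** *In case (No), $\Xi(\mathfrak F)\ge\tau+\Delta$.*

**Proof.** Let $\mathbf x^\star$ witness case (No). Offer each anchor's set at its total value. Also offer $S_\ell$ at price 1 for each universal literal that is true under $\mathbf x^\star$.

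No anchor or switch values any entry above its price, so none can obtain positive surplus. Each may be assigned its own set if that set is offered, and nothing otherwise.

Only two entries have value to the guard of $x$. The true literal's set gives surplus $2-1$, the three-product set gives $4-3$, and both together give zero. The guard may therefore be assigned the three-product set. So far the profit is $W'U+13W\nu_x$.

The collector values each basic product at 1 and can buy it alone at price 1. Some optimal purchase therefore covers all basic products. For each variable, choose one purchased entry containing it. These $\nu$ entries are distinct, and the literals among them are all true under some assignment $(\mathbf x^\star,\mathbf y)$. They leave at least $\varepsilon\kappa$ clauses uncovered. Each further entry covers at most $D$ clauses and costs at least 1. The collector thus pays at least $\nu+\Delta$. Apply Lemma 1. ∎

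**Lemma 8.** *In case (Yes), $\Xi(\mathfrak F)\le\tau$.*

**Proof.** Take any solution over $\mathfrak F$. By (1), a segment $k$ with set $S$ satisfies
$$p(B_k)\le p(S')+R_k(S\setminus S')\qquad\text{for every bundle }S'.\tag{5}$$

*Anchors.* Call an anchor *broken* if it pays at most its total value minus $\eta$, and let $\beta$ be the number of broken anchors. The anchors contribute at most $W'U-19W\beta$. An unbroken anchor receives its whole set. By (2), the price of that set is at most the anchor's total value.

*Switches and guards.* Call a universal variable $x$ *tainted* if its three-product anchor is broken, or if the singleton anchor of a basic product in $S_x\cup S_{\bar x}$ is broken. At most $3\beta$ variables are tainted. The two switches and the guard of any variable contribute at most $2W+16W=18W$.

Let $x$ be untainted. By (5), its guard pays at most 3. Suppose that the switch of $\ell\in\{x,\bar x\}$ pays a positive amount. There are two possibilities.

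- It receives all of $S_\ell$. Then $p(S_\ell)\le1$, and we call $\ell$ *open*.
- It misses part of $S_\ell$, and so pays at most $1-\eta$. Its bundle then contains no basic product of $S_\ell$, since by (5) the anchor of that product would be broken. The bundle therefore meets $S_\ell$ exactly in $g_\ell$ and has price at most $1/2$. By (5), the guard pays at most $5/2$.

If both literals are open, (2) and (5) show that the guard pays at most 2. In that case, or if the second possibility occurs, the three segments contribute at most $2W+4W\cdot\frac52=12W$. They also contribute at most $12W$ if neither switch pays.

In the remaining case, one literal is open and the other switch pays nothing. Call such an untainted variable *good*. Its three segments contribute at most $13W$. If $\zeta$ universal variables are not good, all switches and guards together contribute at most
$$13W\nu_x-W\zeta+6W\cdot3\beta.$$

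*Collector.* Make the open literal of each good variable true, set the other universal variables arbitrarily, and choose $\mathbf y$ satisfying $\varphi$. The sets of the $\nu$ true literals cover all basic products. Discard those of universal variables that are not good and those of existential literals with broken anchors.

Each remaining set has price at most 1, so their union has price at most $\nu$. It misses at most $W(\zeta+\beta)$ basic products. By (5), the collector pays at most $\nu+W(\zeta+\beta)$.

The bounds for the anchors, for the switches and guards, and for the collector sum to $\tau$. ∎

### D.2 Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Since $\tau=O(\kappa)$, we have $\Delta\ge\varepsilon_0\tau$ for a constant $\varepsilon_0>0$. Lemmas 7 and 8 prove (ii) and the hardness in (i).

For membership, fix bundles $B_1,\dots,B_m$ and consider the linear program
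$$\max_{\pi\ge0}\ \sum_k\alpha_k(\pi_k-c_k(B_k))\quad\text{s.t.}\quad R_k(B_k)-\pi_k\ge R_k\Big(\bigcup_{i\in I}B_i\Big)-\pi(I)\quad(k\in[m],\ I\subseteq[m]).\tag{6}$$
By (1) and (2), every solution over $\mathfrak F$ with these bundles gives a feasible point of (6) with the same profit. By Lemma 1, every feasible point has value at most $\Xi(\mathfrak F)$. The constraints with $I=\emptyset$ bound the region, and all constraint coefficients lie in $\{0,\pm1\}$. Its vertices therefore have polynomial encoding length. A $\Sigma_2^p$ procedure guesses the bundles and a vertex of value at least $\tau$, then checks all pairs $(k,I)$ universally.

For (iii), let $\Lambda$ exceed every segment's total value. Add a segment that values each product at $\Lambda$, with weight $\alpha=\Delta/(2n\Lambda)$ and serving cost $(\tau+\Delta/2)/\alpha$. If it buys nothing, every nonempty bundle has price at least $\Lambda$, and the profit is zero. If it buys something, its contribution lies between $-\tau-\Delta/2$ and $-\tau$.

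In case (Yes), Lemma 8 bounds the contribution of the other segments by $\tau$, so no solution is profitable. In case (No), the menu of Lemma 7 has profit at least $\Delta/2$. ∎

**Proof of Corollary 1.** Choose $\varepsilon_1>0$ with $(1+\varepsilon_1)^2<1+\varepsilon_0$. With an NP oracle, one can solve an MILP and compute the profit of a menu in polynomial time. One can also separate over the constraints of (6), and hence solve (6) by the ellipsoid method (Grötschel et al. 1988). An optimal product assignment therefore yields $\Xi(\mathfrak F)$.

Each of the three listed outputs thus decides the gap problem in Theorem 3(ii). A method that finds a profitable menu whenever one exists distinguishes the two cases in the proof of Theorem 3(iii). Either conclusion gives $\Sigma_2^p\subseteq\mathrm P^{\mathrm{NP}}/\mathrm{poly}$. By the theorem of Karp and Lipton (1980), applied relative to a SAT oracle, this inclusion collapses the polynomial hierarchy to its third level. ∎
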